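\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\av}{av}

\title{On posterior distributions given rounded data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15, 62G20, 62B15}
\keywords{Bayesian well-posedness, grouped data, Gaussian mixtures, Dirichlet process, Wiener prior}

\begin{document}
\maketitle

\begin{abstract}
We determine how finely $n$ observations must be recorded for the posterior given the rounded data to be close in total variation to the exact one, and we find the limiting error at the critical precision. For Gaussian location mixtures, a mesh $o(\log\log n/\log n)$ suffices for every prior with light tails, and the Ferguson--Dirichlet prior attains the largest possible error. For the exponential model with Wiener prior, the critical mesh is $1/n$.
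\end{abstract}

\section{Introduction}

We ask how many digits of each observation are needed to determine a posterior distribution. A datum recorded with finite precision reveals only the cell of a grid in which it falls. We compare the posterior given these cells with the posterior given the exact values, as the sample size grows and the mesh shrinks.

The question is suggested by the work of Dolera and Mainini \cite{DM1}. They estimate the modulus of continuity of the posterior in total variation, and observe that such estimates could calibrate the discretization of the sample space used in \cite{RS}; see also \cite[Section 4.2]{DM2}. Their two nonparametric examples, both treated for one observation, are the infinite mixture model and the infinite-dimensional exponential family. We know of no result identifying the right mesh for $n$ observations in either of them. In parametric models, the effect of grouping on likelihood inference is classical \cite{Li}, and the error we study is a Bayesian counterpart of Le Cam's insufficiency \cite{LC}. Round-off under P\'olya tree priors is discussed in \cite{BM}. Technically, the closest works concern empirical Bayes estimation of bounded normal means, whose minimax total regret has order $(\log n/\log\log n)^2$ by \cite{PW,CW}. These are bounds on a quadratic risk, up to constants, but the same effective dimension governs our problem, and we borrow from Chen and Wu \cite{CW} their analysis of weighted polynomials.

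Our setting is the following:
\begin{itemize}
\item the parameter $\theta$ has law $\pi$ and, given $\theta$, the observations $X=(X_1,\dots,X_n)$ are i.i.d.\ with density $f(\cdot\,|\,\theta)$ on an interval $\mathbb X\subseteq\R$;
\item $\mathbb X$ is partitioned into intervals of length $\Delta=\Delta_n$, called \emph{cells}, and $Y$ is the list of the cells containing $X_1,\dots,X_n$;
\item probabilities refer to the joint law $\PP$ of $(\theta,X)$, and limits to $n\to\infty$.
\end{itemize}
The posterior $\pi(\cdot\,|\,Y)$ is the approximation called $\overline\pi_x$ in \cite{DM1}. Its error is
\begin{equation}\label{eq:D}
D_n:=\ud_{TV}\big(\pi(\cdot\,|\,X),\pi(\cdot\,|\,Y)\big).
\end{equation}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
G(s):=\ud_{TV}\big(N(0,1),N(s,1)\big)=2\Phi(s/2)-1.
\]
Our main result concerns mixtures of the Gaussian kernel. For every sequence of meshes, and every prior satisfying a tail condition,
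\begin{equation}\label{eq:main}
D_n\le G\Big(\frac{\Delta}{\sqrt{24}}\,\frac{\log n}{\log\log n}\Big)+o_{\PP}(1)
\end{equation}
(Theorem \ref{thm:mix}). The prior may depend on $n$, and no smoothness or prior mass assumption is made. Moreover, \eqref{eq:main} is an \emph{equality} for the Ferguson--Dirichlet prior with, for instance, a Gaussian base measure and any concentration parameter (Theorem \ref{thm:DP}). For the exponential family with Wiener prior we find instead
\[
D_n=G\big(\sqrt{n\Delta/6}\big)+o_{\PP}(1)
\]
(Theorem \ref{thm:W}). Thus $\log_2\log n$ binary digits after the point are enough in the first model, whereas $\log_2 n$ digits are not enough in the second.

An estimate like \eqref{eq:main} cannot be obtained by bounding the oscillation of the posterior over a product of cells. Indeed, let the mixing measure be $\delta_t$ with $t\sim N(0,1)$. The posterior of $t$ is $N(\sum_i x_i/(n+1),1/(n+1))$, so the oscillation equals $G(n\Delta/\sqrt{n+1})$, which vanishes only if $\Delta=o(n^{-1/2})$. We study the likelihood of the discarded digits instead. It turns out to be asymptotically log-normal, and asymptotically independent for two draws from $\pi(\cdot\,|\,Y)$.

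\section{Dependence on the precision of the data}

In this section $(\theta,X)$ is any pair of random elements of standard Borel spaces, $Y$ is a function of $X$, and $D_n$ is defined by \eqref{eq:D}. All objects may depend on $n$. For $M\ge1$ and $s\ge0$ we set
\[
\gamma_M(s):=\int_\R\min\{e^{sz-s^2/2},M\}\,\varphi(z)\,\ud z .
\]
Then $\gamma_1=1-G$, and $\gamma_M\uparrow1$ locally uniformly as $M\to\infty$.

\begin{theorem}\label{thm:crit}
Suppose that the law of $X$ given $(\theta,Y)$ has a positive density $L(\theta,X)$ with respect to a probability kernel $Q(\cdot\,|\,Y)$. Let $\QQ$ be the law under which $(\theta,Y)$ is distributed as before and $X$ is drawn from $Q(\cdot\,|\,Y)$. Suppose that there is a tight sequence $\sigma=\sigma_n(Y)\ge0$ such that, for every $M\ge1$,
\begin{equation}\label{eq:crit}
\Psi_M:=\int\min\{L(\theta,X),M\}\,\pi(\ud\theta\,|\,Y)=\gamma_M(\sigma)+o_{\QQ}(1).
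\end{equation}
Then $D_n=G(\sigma)+o_\PP(1)$.
\end{theorem}

\begin{proof}
The function $\bar L:=\int L\,\pi(\ud\theta\,|\,Y)$ is the density of the $\PP$-law of $X$ with respect to its $\QQ$-law. Since $\bar L\ge\Psi_M$,
\[
\E_\QQ|\bar L-1|=2\E_\QQ(1-\bar L)_+\le2\E[1-\gamma_M(\sigma)]+o(1).
\]
By tightness and the arbitrariness of $M$, the left-hand side tends to zero. By the Bayes formula, $1-D_n=\int\min\{L/\bar L,1\}\,\pi(\ud\theta\,|\,Y)$, and this differs from $\Psi_1$ by at most $|\bar L-1|$. Hence $D_n=G(\sigma)+o_\QQ(1)$. The same holds under $\PP$, because the two laws of $X$ merge in total variation.
\end{proof}

We also need two elementary comparison principles.

\begin{lemma}\label{lem:comp}
{\rm(i)} If $P,P'$ are two laws of a pair $(\theta,W)$, the conditional laws of $\theta$ satisfy
$\E_P\,\ud_{TV}(P(\cdot\,|\,W),P'(\cdot\,|\,W))\le2\ud_{TV}(P,P')$.

{\rm(ii)} Let $Y'$ be a function of $X$, with error $D_n'$, and let $Y$ be a function of $Y'$. Then $1-\E D_n\le2\sqrt{1-\E D_n'}$.
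\end{lemma}

\begin{proof}
In (i), the left-hand side is the distance between $P$ and $P(\ud w)P'(\ud\theta\,|\,w)$, and both are within $\ud_{TV}(P,P')$ of $P'$. In (ii), let $r_1$ be the density of $\pi(\cdot\,|\,X)$ with respect to $\pi(\cdot\,|\,Y')$, and $r_2$ that of $\pi(\cdot\,|\,Y')$ with respect to $\pi(\cdot\,|\,Y)$, both evaluated at $\theta$. Since $\E r_2^{-1}\le1$, for $M\ge1$ we have
\[
1-\E D_n=\E\min\{1,(r_1r_2)^{-1}\}\le\PP(r_2^{-1}>M)+M\,\E\min\{1,r_1^{-1}\}\le M^{-1}+M(1-\E D_n').
\]
It remains to optimize $M$.
\end{proof}

\begin{remark}\label{rem:bdd}\rm
The limits announced in the Introduction have the form $G(s_n)$, with $s_n$ proportional to a positive power of $\Delta$. It suffices to prove them for bounded $s_n$. Indeed, passing to subsequences, the only other case is $s_n\to\infty$, where the upper bound is trivial. For the lower bound, split each cell into equal parts so that the new $s_n$ tends to a prescribed $s>0$. Lemma \ref{lem:comp}(ii) gives $\limsup(1-\E D_n)\le2\sqrt{1-G(s)}$, and we let $s\to\infty$.
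\end{remark}

\section{Examples and applications}

\subsection{Gaussian shift models}

We begin with the model to which mixtures will be reduced. Let $A$ be a positive semidefinite $K\times K$ matrix with operator norm $\|A\|<1$, and put $J:=\Id-A$. The parameter $h\in\R^K$ has a compactly supported prior. Given $h$, we observe independent vectors
\begin{equation}\label{eq:gauss}
U\sim N(Jh,J),\qquad V\sim N(Ah,A),
\end{equation}
and we set $X=(U,V)$, $Y=U$. Thus $A$ is the Fisher information that is discarded.

\begin{theorem}\label{thm:gauss}
Let $K$, $A$ and the prior depend on $n$ in any way such that $\tr A=O(1)$ and $\|A\|\to0$. Then $D_n=G(\sigma)+o_\PP(1)$, where $\sigma^2:=\tr\big(A\Cov(h\,|\,U)\big)$.
\end{theorem}

Since the sequences are arbitrary, the convergence is uniform over priors, and over matrices obeying given bounds. The key step is \eqref{eq:overlap} below. It is a form of overlap concentration, which is usually obtained by averaging over a small perturbation of the model, as in \cite{Ba}. Here no perturbation is needed.

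\begin{proof}
Put $B:=AJ^{-1}$, $\mu:=J^{1/2}h$ and $y:=J^{-1/2}U=\mu+\xi$, where $\xi$ is standard Gaussian and independent of $\mu$. The function $\hat\mu(y):=\E[\mu\,|\,y]$ has bounded derivatives of every order, and $\nabla\hat\mu=\Cov(\mu\,|\,y)$. Define
\[
\eta:=B^{1/2}\xi,\qquad\bar\eta:=\E[\eta\,|\,U],\qquad\zeta:=\bar\eta-\eta=B^{1/2}(\mu-\hat\mu)=A^{1/2}(h-\E[h\,|\,U]),
\]
and $\Gamma:=\Cov(\zeta\,|\,U)$, so that $\sigma^2=\tr\Gamma$. We have $\E|\zeta|^4\le16\E|\eta|^4=O(1)$, so $\sigma$ is tight. Moreover $\mathrm{Var}|\eta|^2=2\tr B^2\to0$.

Regard $|\zeta|^2$ as a function of $y$ for fixed $\mu$, and integrate by parts twice in $\xi$. This gives
\[
\E\big[|\zeta|^2(|\eta|^2-\tr B)\big]=\sum_{i,j}B_{ij}\,\E\,\partial_{ij}|\zeta|^2
=2\E\tr\Gamma^2-2\sum_{i,j}B_{ij}\,\E\big[(\mu-\hat\mu)\cdot B\,\partial_{ij}\hat\mu\big].
\]
The last sum vanishes, as one sees by conditioning on $y$. By the Cauchy--Schwarz inequality,
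\begin{equation}\label{eq:overlap}
\E\|\Gamma\|^2\le\E\tr\Gamma^2\to0.
\end{equation}
Next, expanding $|\eta|^2=|\bar\eta-\zeta|^2$ and subtracting conditional expectations, we get
\[
|\zeta|^2-\sigma^2=|\eta|^2-\E[|\eta|^2\,|\,U]+2\bar\eta\cdot\zeta .
\]
This tends to zero in $L^1$, since $\E|\bar\eta\cdot\zeta|\le\E[\|\Gamma\|^{1/2}|\bar\eta|]$.

Take $Q(\cdot\,|\,U):=N(A\E[h\,|\,U],A)$ and write $V=A\E[h\,|\,U]+A^{1/2}z$, with $z$ in the range of $A$. Under $\QQ$ the vector $z$ is standard Gaussian on this range, and $L=\exp(\zeta\cdot z-|\zeta|^2/2)$. For fixed $U$, the gradient of $\Psi_M$ in $z$ is $\int L\mathbf 1_{\{L<M\}}\zeta\,\pi(\ud h\,|\,U)$, whose norm is at most $M\|\Gamma\|^{1/2}$. By the Gaussian Poincar\'e inequality, the conditional variance of $\Psi_M$ is at most $M^2\|\Gamma\|$. Its conditional mean is $\E[\gamma_M(|\zeta|)\,|\,U]=\gamma_M(\sigma)+o_\QQ(1)$. Hence \eqref{eq:crit} holds.
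\end{proof}

\subsection{Infinite mixture models}\label{sect:mix}

Now $\mathbb X=\R$, the parameter is a probability measure on $\R$, and $f(x\,|\,\theta)=\int\varphi(x-t)\,\theta(\ud t)$. We put
\[
k:=\frac{\log n}{\log\log n},\qquad s_n:=\frac{\Delta k}{\sqrt{24}} .
\]

\begin{theorem}\label{thm:mix}
Let the priors $\pi=\pi_n$ be such that, for some $R=R_n\ge1$ with $R=(\log n)^{o(1)}$,
\begin{equation}\label{eq:tail}
n\,\theta(\R\setminus[-R,R])\to0\quad\text{in probability.}
\end{equation}
Then, for every sequence of meshes, $D_n\le G(s_n)+o_\PP(1)$.
\end{theorem}

By Remark \ref{rem:bdd}, we assume $\Delta=O(1/k)$. We may also assume that every $\theta$ is supported in $[-R,R]$. To see this, let $\theta^R$ be the image of $\theta$ under the projection onto $[-R,R]$. Drawing the data from $f(\cdot\,|\,\theta^R)$ changes the law of $(\theta,X)$ by $o(1)$ in total variation, by \eqref{eq:tail}. It therefore changes $D_n$ by $o_\PP(1)$, by Lemma \ref{lem:comp}(i). The new likelihood depends only on $\theta^R$, so the new $D_n$ is that of the image prior.

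\medskip
\emph{Local coordinates.} From now on, all estimates are uniform in the mixing measures. Let $\|\cdot\|_q$ be the norm of $L^q(\varphi)$. We call a function, depending on $n$, \emph{moderate} if its norm $\|\cdot\|_q$ is at most $n^{o(1)}$ for each fixed $q<\infty$. Products of moderate functions are moderate. The ratio
\[
g_\theta(x):=\frac{f(x\,|\,\theta)}{\varphi(x)}=\int e^{tx-t^2/2}\,\theta(\ud t)
\]
and its reciprocal are bounded by $e^{R|x|+R^2/2}$, and hence are moderate. By H\"older's inequality, the notion is thus unchanged if $\varphi$ is replaced by any $f(\cdot\,|\,\theta)$. We shall use the hypercontractive bound $\|p\|_q\le(q-1)^{j/2}\|p\|_2$, for $q\ge2$ and polynomials $p$ of degree $j$ \cite[Chapter 5]{J}. We also note that, for fixed $c,C>0$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
(CR)^{ck}=n^{o(1)},\qquad\lfloor ck\rfloor!=n^{c+o(1)},\qquad\sum_{j>ck}\frac{(CR)^j}{\sqrt{j!}}\le n^{-c/2+o(1)}.
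\end{equation}
In terms of the orthonormal Hermite polynomials $e_j$,
\[
g_\theta=1+\sum_{j\ge1}a_j(\theta)e_j,\qquad a_j(\theta):=\frac1{\sqrt{j!}}\int t^j\,\theta(\ud t).
\]
We put $K:=\lceil6k\rceil$ and $a(\theta):=(a_1(\theta),\dots,a_K(\theta))$. By $P_m$ we denote the projection of $\R^K$ onto the first $m$ coordinates.

Fix $\theta_0$, write $f_0=g_0\varphi$ for its mixture density, and let $\|\cdot\|_{f_0}$ be the norm of $L^2(f_0)$. Every polynomial $p$ of degree at most $K$ satisfies
\begin{equation}\label{eq:equiv}
n^{-o(1)}\|p\|_2\le\|p/g_0\|_{f_0}\le n^{o(1)}\|p\|_2 .
\end{equation}
Indeed, $\int p^2g_0^{\pm1}\varphi\le\|p\|_4^2\|g_0^{\pm1}\|_2$, and $\|p\|_2^4$ is at most the product of these two integrals.

Let $u=(u_1,\dots,u_K)$ be the Gram--Schmidt orthonormalization of $e_1/g_0,\dots,e_K/g_0$ in $L^2(f_0)$. Then $\int uf_0=0$ and $e_j/g_0=\sum_{i\le j}\Lambda_{ij}u_i$. The matrix $\Lambda$ is upper triangular, and $\|\Lambda^{\pm1}\|\le n^{o(1)}$ by \eqref{eq:equiv}. In particular, $|u|$ is moderate. The Hermite expansion gives
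\begin{equation}\label{eq:local}
\frac{f(\cdot\,|\,\theta)}{f_0}=1+\frac{h(\theta)\cdot u}{\sqrt n}+r_\theta,\qquad h(\theta):=\sqrt n\,\Lambda\big(a(\theta)-a(\theta_0)\big),
\end{equation}
where $n^3\sup_\theta|r_\theta|$ is moderate, by hypercontractivity and \eqref{eq:stirling}.

A bar will denote the operation of averaging over each cell with respect to $f_0$, which preserves moderate functions. The likelihood ratio of a rounded observation is given by \eqref{eq:local} with $\bar u,\bar r_\theta$ in place of $u,r_\theta$. We define
\[
A:=\int(u-\bar u)(u-\bar u)^{\top}f_0,\qquad J:=\int\bar u\,\bar u^{\top}f_0=\Id-A.
\]

\begin{lemma}\label{lem:A}
Uniformly in $\theta_0$ and $m\le K$, we have $\|A\|=O(1/k)$ and $\tr(AP_m)=\Delta^2m^2/24+o(1)$.
\end{lemma}

\begin{proof}
We start as in \cite[Lemma 9]{CW}. Put $w:=\varphi/g_0$ and $b:=g_0'/g_0$. Since $b(x)$ and $b'(x)$ are the mean and the variance of a probability on $[-R,R]$, we have $|b|\le R$ and $|b'|\le R^2$. Let $q_0,\dots,q_K$ be the orthonormal polynomials of $L^2(w)$, with positive leading coefficients, and let $\beta_j:=\langle q_j,xq_{j-1}\rangle_w>0$. The entry $\langle q_j',q_i\rangle_w$ vanishes for $i\ge j$. For $i<j$, since $-w'/w=x+b$, integration by parts yields
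\[
\langle q_j',q_i\rangle_w=\beta_j\mathbf 1_{\{i=j-1\}}+\langle bq_j,q_i\rangle_w .
\]
Comparing leading coefficients, $\langle q_j',q_{j-1}\rangle_w=j/\beta_j$. Hence $|\beta_j-\sqrt j|\le|\beta_j-j/\beta_j|\le R$.

The full matrix $(\langle bq_j,q_i\rangle_w)$ has norm at most $R$. Its strictly upper triangular part has norm at most $R(1+\log_2K)$, by a classical dyadic argument: group the pairs $i<j$ by the highest binary digit in which they differ, and note that each group consists of submatrices with disjoint rows and disjoint columns. So, if $\partial_0$ is the linear map with $\partial_0q_j=\sqrt j\,q_{j-1}$, then
\[
\|p'-\partial_0p\|_w=o(\sqrt k)\,\|p\|_w\qquad(\deg p\le K).
\]
Let $\|p\|_w=1$ and $v:=p/g_0$, so that $\|v\|_{f_0}=1$. We have $g_0v'=p'-bp$ and $g_0v''=p''-2bp'+(b^2-b')p$. Thus $v$ and $v'$ are moderate, and
\[
\|v'\|_{f_0}=\|\partial_0p\|_w+o(\sqrt k),\qquad\|v''\|_{f_0}=O(k).
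\]

On a cell $I$, compare $v$ with a linear function whose slope is the Lebesgue average of $v'$. Two applications of the Poincar\'e inequality give
\[
\inf_{c\in\R}\|v-c\|_{L^2(I)}=\frac\Delta{\sqrt{12}}\|v'\|_{L^2(I)}+O\big(\Delta^2\|v''\|_{L^2(I)}\big).
\]
Since $|(\log f_0)'|\le|x|+R$, the density $f_0$ is constant up to a factor $1+o(1)$ on each cell meeting $\{|x|\le\sqrt{\log n}\}$. The other cells have total $\varphi$-measure $O(n^{-1/2})$, so they contribute at most $n^{-1/4+o(1)}$ to $\|v\|_{f_0}^2$ and $\|v'\|_{f_0}^2$. Summing over the cells by Minkowski's inequality, we obtain
\[
\|v-\bar v\|_{f_0}=\frac\Delta{\sqrt{12}}\|\partial_0p\|_w+o(k^{-1/2}).
\]
In the orthonormal basis $(q_j/g_0)$, the quadratic form $\|v-\bar v\|_{f_0}^2$ therefore has matrix $\frac{\Delta^2}{12}\mathrm{diag}(0,1,\dots,K)$, up to $o(1/k)$ in operator norm. The span of $u_1,\dots,u_m$ has codimension one in that of $q_0/g_0,\dots,q_m/g_0$, and both claims follow.
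\end{proof}

To pass to the Gaussian model, we reveal a noisy version of $a(\theta)$. It will be accurate enough to localize the prior, but much less accurate than the rounded data. This plays the role of the preliminary estimator in the theory of asymptotic equivalence \cite{N}. Let $\chi\in\R^K$ be independent of $(\theta,X)$, with i.i.d.\ coordinates of density $\psi(t)=\frac{15}{16}(1-t^2)_+^2$, and put
\[
\ell:=n^{-0.49},\qquad\omega:=a(\theta)+\ell\chi .
\]
Let $\theta_0=\theta_0(\omega)$ be the first element of a fixed dense sequence of mixing measures such that $|a(\theta_0)-\omega|_\infty<2\ell$, and define $h,A,J$ accordingly. On the set $\Theta_\omega:=\{\theta:|a(\theta)-\omega|_\infty\le\ell\}$ we have $|h(\theta)|\le n^{0.02}$ for large $n$. Finally, given $(\theta,\omega)$, draw $U\sim N(Jh(\theta),J)$ and put
\[
\sigma^2:=\tr\big(A\Cov(h\,|\,U,\omega)\big).
\]

\begin{lemma}\label{lem:red}
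The Prokhorov distance between the laws of $D_n$ and $G(\sigma)$ tends to zero.
\end{lemma}

\begin{proof}
First take local coordinates centered at $\delta_0$, for which $\Lambda=\Id$. By \eqref{eq:local} and Lemma \ref{lem:A}, the statistic $\hat a(Y):=J^{-1}n^{-1}\sum_i\bar u(X_i)$ estimates $a(\theta)$ with bias $O(n^{-2})$, and $\E|\hat a-a(\theta)|\le n^{-1/2+o(1)}$. Hence the laws of $(\theta,X,\omega)$ and $(\theta,X,\hat a+\ell\chi)$ are at total variation distance at most $\sqrt K\,\E|\hat a-a(\theta)|/\ell\to0$. Under the second law, the last component is independent of $\theta$ given $X$, and also given $Y$. By Lemma \ref{lem:comp}(i),
\[
D_n=D_n^\omega+o_\PP(1),\qquad D_n^\omega:=\ud_{TV}\big(\pi(\cdot\,|\,X,\omega),\pi(\cdot\,|\,Y,\omega)\big).
\]

We now use the coordinates centered at $\theta_0(\omega)$. Condition on $\omega$ and on the true parameter $\theta^*\in\Theta_\omega$, and put
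\[
W=(W_1,W_2):=n^{-1/2}\sum_i\big(\bar u(X_i),\,u(X_i)-\bar u(X_i)\big).
\]
By \eqref{eq:local}, the means of a moderate function under $\theta^*$ and $\theta_0$ differ by $O(n^{-0.47})$. So Markov's inequality shows that, with probability $1-o(1)$:
\begin{itemize}
\item at every $X_i$, we have $|u|,|\bar u|\le n^{0.01}$ and $\sup_\theta(|r_\theta|+|\bar r_\theta|)\le n^{-2}$;
\item the empirical means of $uu^\top$ and $\bar u\bar u^\top$ are within $n^{-0.4}$ of $\Id$ and $J$.
\end{itemize}
On this event, by a second order expansion, the log-likelihood ratios of $X$ and of $Y$ with respect to $\theta_0$ are
\[
h\cdot(W_1+W_2)-\tfrac12|h|^2+o(1)\qquad\text{and}\qquad h\cdot W_1-\tfrac12h\cdot Jh+o(1),
\]
uniformly in $\theta\in\Theta_\omega$, with $h=h(\theta)$. The main terms are the log-likelihood ratios of the model \eqref{eq:gauss}, evaluated at $W$. Let $\widetilde D(W)$ be the total variation distance between the two posteriors that they define from the prior $\pi(\cdot\,|\,\omega)$. Then $D_n^\omega=\widetilde D(W)+o(1)$ on the same event. The function $\widetilde D$ is Lipschitz on $\R^{2K}$, with constant $O(n^{0.02})$.

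Next we use Yurinskii's coupling \cite[Chapter 10, Theorem 10]{P}. It states that a sum of independent centered vectors $\xi_i\in\R^d$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3t$ with probability at most $C\beta(1+|\log\beta|/d)$, where $\beta=dt^{-3}\sum_i\E|\xi_i|^3$ and $C$ is universal. For $W-\E W$ and $t=n^{-0.1}$, we have $\beta\le n^{-0.2+o(1)}$. Moreover, $W$ has mean $(Jh(\theta^*),Ah(\theta^*))+O(n^{-2})$ and covariance $\mathrm{diag}(J,A)+O(n^{-0.4})$. Since $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$ for covariance matrices, we can couple $W$ with a vector $(U,V)$ of law \eqref{eq:gauss}, at $h(\theta^*)$, so that $|W-(U,V)|\le4n^{-0.1}$ with probability $1-o(1)$.

Consequently $D_n^\omega-\widetilde D(U,V)\to0$ in probability, uniformly in $\omega$ and $\theta^*$. When $\theta^*$ has law $\pi(\cdot\,|\,\omega)$, the variable $\widetilde D(U,V)$ is exactly the error in the model \eqref{eq:gauss}. By Lemma \ref{lem:A}, Theorem \ref{thm:gauss} applies uniformly in $\omega$, and the claim follows.
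\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Fix $\eps\in(0,1)$ and $m:=\lceil(1+\eps)k\rceil$. Since $\Lambda$ is upper triangular,
\begin{equation}\label{eq:tri}
(\Id-P_m)\Lambda=(\Id-P_m)\Lambda(\Id-P_m).
\end{equation}
Hence $|h-P_mh|\le n^{-\eps/2+o(1)}$ by \eqref{eq:stirling}. Consider the estimator $\hat h:=P_mJ^{-1}U=P_mh+P_mJ^{-1/2}\xi$, where $\xi$ is standard Gaussian. By Lemma \ref{lem:A}, the quadratic form $|A^{1/2}P_mJ^{-1/2}\xi|^2$ has, given $\omega$, mean $(1+\eps)^2s_n^2+o(1)$ and variance $o(1)$. The posterior mean minimizes quadratic loss, so
\[
\sigma^2\le\E\big[|A^{1/2}(h-\hat h)|^2\,\big|\,U,\omega\big]=(1+\eps)^2s_n^2+o_{L^1}(1).
\]
As $\eps$ is arbitrary,
\begin{equation}\label{eq:upper}
\E(\sigma^2-s_n^2)_+\to0,
\end{equation}
and Lemma \ref{lem:red} concludes the proof.
\end{proof}

\subsection{The Ferguson--Dirichlet prior}

We show that the bound just proved is attained by a fixed, standard prior. For the properties of the Dirichlet process used below, see \cite[Chapter 4]{GV}.

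\begin{theorem}\label{thm:DP}
In the setting of Section {\rm\ref{sect:mix}}, let $\pi$ be the Dirichlet process with parameter $\alpha H$, where $\alpha>0$. Suppose that the probability $H$ has finite moments of all orders and a nonzero absolutely continuous part. Then \eqref{eq:tail} holds and, for every sequence of meshes,
\[
D_n=G(s_n)+o_\PP(1).
\]
In particular, $D_n\to0$ in probability if and only if $\Delta=o(\log\log n/\log n)$.
\end{theorem}

\begin{proof}
By the P\'olya urn scheme, a sample of size $n$ from $\theta$ leaves $[-R,R]$ with probability $O(\log n)H(\R\setminus[-R,R])$. This tends to zero for $R=(\log n)^c$ and every $c>0$. So \eqref{eq:tail} holds for some $R=(\log n)^{o(1)}$ with $R\to\infty$. We make the reductions of Section \ref{sect:mix}, noting that the projected prior is again a Dirichlet process. By \eqref{eq:upper} and Lemma \ref{lem:red}, it suffices to prove that
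\begin{equation}\label{eq:lower}
\E\sigma^2\ge s_n^2-o(1).
\end{equation}
Fix $\eps\in(0,1)$ and $m:=\lfloor(1-\eps)k\rfloor$. We shall find $m$ directions along which the prior of $h$ is almost flat.

\smallskip
\emph{Step 1: separated atoms.} There are $c>0$ and a bounded set $E$, of Lebesgue measure $\lambda>0$, on which $H$ dominates $c$ times the Lebesgue measure. Scan the atoms of the stick-breaking representation in order. Keep an atom if it lies in $E$, at distance at least $\lambda/(4k)$ from those already kept. As long as at most $k$ atoms have been kept, the next is kept with conditional probability at least $c\lambda/2$. So, with probability $1-o(1)$, at least $m+1$ atoms are kept among the first $r:=\lceil4k/(c\lambda)\rceil$. The first $r$ weights are at least $\prod_{i\le r}V_i(1-V_i)$, where the $V_i$ are i.i.d.\ $\mathrm{Beta}(1,\alpha)$. For a suitable $C$, this product exceeds $e^{-Ck}$ with probability $1-o(1)$.

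Draw an auxiliary sample $\tau$ from $\theta$, of size $N:=\lceil e^{2Ck}\rceil=n^{o(1)}$. With probability $1-o(1)$, it contains values $t_0<\dots<t_m$ with gaps at least $\lambda/(4k)$, each repeated at least three times. We select them by a fixed rule depending only on $\tau$, and write
\[
\theta=\kappa\sum_{i=0}^mv_i\delta_{t_i}+\theta',\qquad\kappa:=\theta(\{t_0,\dots,t_m\}),
\]
where $\theta'$ is the restriction of $\theta$ to the complement of these points. Let $\mathscr G$ be the $\sigma$-algebra generated by $\tau$ and $\theta'$. By conjugacy, given $\mathscr G$, the vector $v$ has a Dirichlet law with parameters $\alpha_i\ge3$, of sum at most $N+\alpha$. Also, $\E[\kappa^{-1}\,|\,\tau]\le N+\alpha$. Hence the event $\mathcal E\in\mathscr G$ that the points $t_i$ exist and $\kappa\ge N^{-2}$ has probability $1-o(1)$. We work on $\mathcal E$.

\smallskip
\emph{Step 2: from weights to moments.} Given $\mathscr G$, the vector $a(\theta)$ is an affine function of $v$, with linear part
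\[
\mathcal Mz:=\Big(\frac\kappa{\sqrt{j!}}\sum_iz_it_i^j\Big)_{1\le j\le K},\qquad\sum_iz_i=0 .
\]
The absolute values of the coefficients of the $i$-th Lagrange polynomial of the nodes $t_0,\dots,t_m$ sum to at most
\[
\frac{(2R)^m}{(\lambda/4k)^m\,i!\,(m-i)!}\le\frac{(16Rk/\lambda)^m}{m!}=n^{o(1)} .
\]
These coefficients recover $z_i$ from the power sums $\sum_lz_lt_l^j$, $j\le m$. With $P:=P_{\lceil k\rceil}$, we deduce from \eqref{eq:stirling} that
\begin{equation}\label{eq:M}
|\mathcal Mz|\ge n^{-(1-\eps)/2-o(1)}|z|,\qquad|(\Id-P)\mathcal Mz|\le n^{-1/2+o(1)}|z| .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the range $S$ of $\Lambda\mathcal M$, which has dimension $m$. Identity \eqref{eq:tri} holds for $P$ as well, so \eqref{eq:M} gives $\|(\Id-P)\Pi\|\le n^{-\eps/2+o(1)}$. The same bound follows for $\|\Pi-P\Pi P\|$. The matrix $P-P\Pi P$ is positive semidefinite, with trace $\eps k+O(1)$. Lemma \ref{lem:A} then yields
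\begin{equation}\label{eq:trace}
\tr(A\Pi)\ge\tr(AP)-\|A\|(\eps k+O(1))-o(1)\ge s_n^2-C'\eps-o(1),
\end{equation}
with $C'$ independent of $\eps$.

\smallskip
\emph{Step 3: flatness.} For a density $\rho$ on an affine subspace, put $\mathcal F(\rho):=\int|\nabla\rho|^2/\rho$, the trace of its Fisher information matrix. The Dirichlet density of $v$ is of class $C^1$ on its hyperplane, and has
\[
\mathcal F\le\sum_i(\alpha_i-1)^2\,\E[v_i^{-2}\,|\,\mathscr G]\le2(m+1)(N+\alpha)^2=n^{o(1)}.
\]
By \eqref{eq:M}, the density of $a(\theta)$ given $\mathscr G$ has $\mathcal F\le n^{1-\eps+o(1)}$. Conditioning also on $\omega$ multiplies this density by $\prod_j\psi((\omega_j-a_j)/\ell)$, up to normalization. Since $\mathcal F(\psi)=10$, the new value of $\mathcal F$ has mean at most $2n^{1-\eps+o(1)}+20K\ell^{-2}$. Passing from $a$ to $h$ multiplies $\mathcal F$ by at most $\|\Lambda^{-1}\|^2/n$. Thus, given $(\mathscr G,\omega)$, the vector $h$ has a compactly supported $C^1$ density on a translate of $S$, whose information $\mathcal F_h$ satisfies $\E[\mathcal F_h\mathbf 1_{\mathcal E}]\to0$.

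For such a prior, the van Trees inequality \cite{VT,GL} bounds the mean square error matrix of any estimator from below by the inverse of the sum of the information matrices of the data and of the prior. The information matrix of $U$ is $J\le\Id$, so
\[
\E\big[\Cov(h\,|\,U,\omega,\mathscr G)\,\big|\,\omega,\mathscr G\big]\ge\frac{\Pi}{1+\mathcal F_h}\qquad\text{on }\mathcal E .
\]
Additional conditioning decreases the expected covariance. Therefore $\E\sigma^2\ge\E[\mathbf 1_{\mathcal E}\tr(A\Pi)/(1+\mathcal F_h)]$, and \eqref{eq:lower} follows from \eqref{eq:trace} by letting $\eps\to0$.
\end{proof}

\subsection{The infinite-dimensional exponential family}

We turn to the other nonparametric example of \cite{DM1}. Here $\mathbb X=[0,T]$, the ratio $T/\Delta$ is an integer, and $f(x\,|\,\theta)=e^{\theta(x)}/\int_0^Te^{\theta}$ for $\theta\in C([0,T])$.

\begin{theorem}\label{thm:W}
Let $\pi$ be the Wiener measure. For every sequence of meshes, $D_n=G(\sqrt{n\Delta/6})+o_\PP(1)$.
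\end{theorem}

\begin{proof}
By Remark \ref{rem:bdd}, and passing to a subsequence, we assume $n\Delta/6\to s^2<\infty$. Let $\av_I$ be the Lebesgue average over a cell $I$, and $n_I$ the number of observations in $I$. Put $\theta^\circ:=\theta-\av_I\theta$ on $I$, and
\[
\langle\theta,\theta'\rangle_Y:=\sum_In_I\av_I(\theta^\circ\theta'^\circ).
\]
By the H\"older continuity of Brownian paths, $\|\theta^\circ\|_\infty\le\Delta^{0.4}$ with probability $1-o(1)$. We apply Theorem \ref{thm:crit} with $Q(\cdot\,|\,Y)$ uniform on the product of the observed cells. On the above event,
\begin{equation}\label{eq:LW}
\log L(\theta,X)=\sum_i\theta^\circ(X_i)-\sum_In_I\log\av_Ie^{\theta^\circ}=\sum_i\theta^\circ(X_i)-\tfrac12\langle\theta,\theta\rangle_Y+O(n\Delta^{1.2}).
\end{equation}
Let $\theta'$ be a second draw from $\pi(\cdot\,|\,Y)$, conditionally independent of $\theta$. We claim that
\begin{equation}\label{eq:two}
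\langle\theta,\theta\rangle_Y\to s^2,\qquad\langle\theta,\theta'\rangle_Y\to0\qquad\text{in probability.}
\end{equation}

Let $Z$ be the step function equal to $\av_I(|\theta^\circ|^2)/\Delta$ on $I$. By Brownian scaling, its values are i.i.d., with a law not depending on $\Delta$ and mean $1/6$. So the measure $Z(x)\,\ud x$ converges weakly to $\ud x/6$, in probability. As $f(\cdot\,|\,\theta)$ is continuous,
\[
\E[\langle\theta,\theta\rangle_Y\,|\,\theta]=n\Delta\int_0^TZ(x)f(x\,|\,\theta)\,\ud x\to s^2
\]
in probability. The conditional variance is at most $n\|\theta^\circ\|_\infty^4$, and the first limit follows.

For the second limit, let $\PP^\otimes$ be the law under which $\theta'$ is a Brownian motion independent of $(\theta,Y)$. Under $\PP^\otimes$, given $(\theta,Y)$, the variable $\langle\theta,\theta'\rangle_Y$ is centered Gaussian with variance at most $\Sigma\Delta/6$, where $\Sigma:=\sum_In_I^2\av_I(|\theta^\circ|^2)$. The sequence $\Sigma$ is tight, because
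\[
\E[n_I^2\,|\,\theta]\le\big(1+n\Delta\|f(\cdot\,|\,\theta)\|_\infty\big)\,\E[n_I\,|\,\theta].
\]
For fixed $M,\eps>0$, the event $F:=\{\Sigma\le M,\ |\langle\theta,\theta'\rangle_Y|>\eps\}$ satisfies $\PP^\otimes(F)\le2e^{-3\eps^2/(M\Delta)}$.

The relative entropy of the law of $(\theta,Y,\theta')$ with respect to $\PP^\otimes$ is the mutual information $\mathsf I(\theta;Y)\le\mathsf I(\theta;X)$, which is $o(n)$. Indeed, given $c>0$, choose a function $\tilde\theta$ of $\theta$ with finitely many values, say $N$, such that $\E\|\theta-\tilde\theta\|_\infty\le c$. Comparing the law of $X$ given $\theta$ with the uniform mixture of the $N$ corresponding product laws gives $\mathsf I(\theta;X)\le\log N+2nc$. The entropy inequality now yields
\[
\PP(F)\le\frac{\mathsf I(\theta;Y)+\log2}{\log(1/\PP^\otimes(F))}=o(n\Delta)\to0,
\]
which proves \eqref{eq:two}.

Under $\QQ$, the $X_i$ are independent given $(\theta,Y,\theta')$. By \eqref{eq:LW}, \eqref{eq:two} and Lindeberg's theorem, the pair $(\log L(\theta,X),\log L(\theta',X))$ converges in law to two independent $N(-s^2/2,s^2)$ variables. Hence $\E_\QQ\Psi_M\to\gamma_M(s)$ and $\E_\QQ\Psi_M^2\to\gamma_M(s)^2$. This gives \eqref{eq:crit} with $\sigma=s$.
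\end{proof}

\end{document}
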